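# Decompositions of Integer Matrices under the Interleaf Distance Constraint: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of writing a non-negative integer $M\times N$ matrix as a combination of binary matrices whose ones are consecutive in each row, using non-negative integer coefficients of minimum sum. Engelbeen and Fiorini (*Networks, 2010*) proved that, under the interleaf distance constraint, this problem is polynomial and can be solved in time $O(MN+KM)$, where $K$ is the number of matrices output. We give a short, self-contained proof of their theorem. We observe that the admissible binary matrices are exactly the differences of two nested ideals of an acyclic digraph. The classical formula for a single row, applied to the paths of this digraph, then gives both the optimum and an optimal decomposition. The argument extends to the interleaf motion constraint, alone or together with the distance constraint. In both cases it gives time $O(MN+KM)$, in place of the $O(MN\log M+KM)$ of Engelbeen and Fiorini.

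**Keywords:** Decomposition of integer matrices, multileaf collimator, beam-on time, min-max theorem, order ideals.

## 1 Introduction

In intensity modulated radiation therapy, a beam is shaped by a *multileaf collimator*. The cross-section of the beam is an $M\times N$ grid whose cells are called *bixels*. In each row, one leaf enters from the left and another from the right, and radiation passes between them. The exposure times required at the bixels form a non-negative integer matrix $I=(i_{mn})$. For a bixel $p=(m,n)$ we also write $i_p$ for $i_{mn}$, and likewise for other matrices.

A *segment* $S=([\ell_m,r_m))_{m=1,\dots,M}$ is given by integer leaf positions $1\le \ell_m\le r_m\le N+1$. Its matrix, also denoted by $S$, has $s_{mn}=1$ if $\ell_m\le n<r_m$ and $s_{mn}=0$ otherwise. The leaf positions are part of the segment even in a row with $\ell_m=r_m$. Given a family $\mathcal S$ of admissible segments, the *minimum beam-on time problem* is

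$$
\text{(BOT)}\qquad \min\Big\{\sum_{S\in\mathcal S}\alpha_S \;:\; \sum_{S\in\mathcal S}\alpha_S S=I,\quad \alpha_S\in\mathbb Z_+\ \ \forall S\in\mathcal S\Big\}.
$$

When all segments are admissible, the solution is classical [1, 2, 3]. Write $z^+:=\max\{z,0\}$, and define the *ascent* of a sequence $a_1,\dots,a_k$ of non-negative numbers as

$$
a_1+\sum_{j=2}^{k}(a_j-a_{j-1})^+. \tag{1}
$$

The optimum is the largest ascent of a row of $I$, and it is attained by sweeping the leaves from left to right.

Some collimators couple the rows. The *interleaf distance constraint*, with an integer parameter $c$, requires

$$
|\ell_m-\ell_{m'}|\le c\quad\text{and}\quad |r_m-r_{m'}|\le c\qquad\forall m,m'. \tag{2}
$$

The *interleaf motion constraint* requires

$$
\ell_m\le r_{m'}\qquad\text{whenever } |m-m'|=1. \tag{3}
$$

We assume $c\ge1$, which loses nothing. Indeed, for $c=0$ all rows of an admissible segment coincide, so the problem is infeasible unless all rows of $I$ coincide. In that case it reduces to $M=1$, where (2) is void.

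The main result of Engelbeen and Fiorini [4] is that BOT under (2) is polynomial and can be solved in time $O(MN+KM)$, where $K$ is the number of segments output. Theirs is the only earlier proof that we know of. It encodes a decomposition by a matrix of extra leaf positions, and shows by a counting argument that sorting the leaf positions preserves (2). It then expresses (2) through partial sums in an integer program. A change of variables turns this program into a potential problem in a network, which is checked to have no negative cycle.

Our proof needs none of these steps, because it never encodes or rearranges a given decomposition. We show that the classical formula remains true under (2) if rows are replaced by *paths*. A path may advance by one column within its row, or by $c$ columns into any row. An admissible segment has consecutive ones along every path, which gives the lower bound. The largest ascents of paths tell us when to open and close each bixel, which gives the upper bound.

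The tools are known. Kalinowski expressed the optimum as a maximum path weight under the interleaf motion constraint [6] and under the tongue-and-groove constraint [8]. The reading of such path weights as a left-to-right schedule, of the kind studied by Kamath *et al.* [9], is also his [7, 8]. Differences of nested ideals are the *convex sets* of a partial order. Gröflin [5] described their convex hull and proved a min-max theorem for partitions into convex sets. Queyranne and Wolsey [11] described the same hull by alternating inequalities along chains, building a feasible solution from the values of a dynamic program. Given Lemma 2.1 below, our Theorem 2.2 is in substance an instance of that theory. Its proof uses the level sets of a longest path function, as in Mirsky's theorem [10]. What we add is Lemma 2.1, which we have not found in the literature, and the resulting direct proof of the theorem of [4]. None of the cited results is assumed below.

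The paper is organized as follows. Section 2.1 proves the path formula under (2), and Section 3.1 turns it into an algorithm. These two sections are the whole proof of the main result. Sections 2.2 and 3.2 extend the argument to the interleaf motion constraint.

## 2 Modeling the Constraints

### 2.1 The Interleaf Distance Constraint

Let $D$ be the digraph on the bixels with the following arcs, whenever both ends are bixels:

$$
\textit{steps}\ \ (m,n)\to(m,n+1),\qquad\qquad \textit{jumps}\ \ (m,n)\to(m',n+c)\quad\forall m,m'.
$$

Every arc leads to a later column, so $D$ is acyclic. A set $X$ of bixels is an *ideal* if $q\in X$ implies $p\in X$ for every arc $p\to q$ of $D$. With a segment $S$ we associate the sets

$$
X:=\{(m,n):n<\ell_m\}\qquad\text{and}\qquad Y:=\{(m,n):n<r_m\}.
$$

The ones of $S$ occupy $Y\setminus X$.

**Lemma 2.1.** *The map $S\mapsto(X,Y)$ is a bijection from the segments satisfying (2) to the pairs of ideals with $X\subseteq Y$.*

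*Proof.* A set satisfies the ideal condition on all steps if and only if it consists of the first $h_m$ bixels of each row $m$, for some $h_1,\dots,h_M\in\{0,\dots,N\}$. For such a set, the condition on the jumps from row $m$ to row $m'$ says that $n+c\le h_{m'}$ implies $n\le h_m$, for all $n\ge1$. This is equivalent to $h_{m'}-c\le h_m$. So the ideals correspond to the vectors $h$ with $|h_m-h_{m'}|\le c$ for all $m,m'$. Apply this to $h_m=\ell_m-1$ and to $h_m=r_m-1$, and note that $X\subseteq Y$ means $\ell_m\le r_m$ for all $m$. □

For a non-negative matrix $A$ and a directed path $P$ in $D$, let $w_P(A)$ be the ascent (1) of the entries of $A$ along $P$. A single bixel counts as a path.

**Theorem 2.2.** *The minimum beam-on time under the interleaf distance constraint equals*

$$
T:=\max\{w_P(I): P\text{ is a path in }D\}.
$$

*Proof.* We first prove the lower bound. An ideal meets a path $P$ in an initial part of $P$. By Lemma 2.1, the ones of an admissible segment $S$ are therefore consecutive along $P$, so $w_P(S)\le1$. Since $z\mapsto z^+$ is subadditive and positively homogeneous, every decomposition $I=\sum_S\alpha_SS$ satisfies

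$$
w_P(I)\le\sum_S\alpha_S\,w_P(S)\le\sum_S\alpha_S. \tag{4}
$$

We now decompose $I$ into $T$ admissible segments. For each bixel $q$, let

$$
f_q:=\max\{w_P(I):P\text{ ends at }q\}\qquad\text{and}\qquad g_q:=f_q-i_q.
$$

The path consisting of $q$ alone gives $f_q\ge i_q$, so $0\le g_q\le f_q\le T$. Extending a best path to $p$ by an arc $p\to q$ gives

$$
f_q\ \ge\ f_p+(i_q-i_p)^+\ =\ \max\{f_p,\ g_p+i_q\}, \tag{5}
$$

that is, $f_q\ge f_p$ and $g_q\ge g_p$. Hence, for every $t$, the sets

$$
X_t:=\{p:f_p\le t\}\ \subseteq\ Y_t:=\{p:g_p\le t\}
$$

are ideals. By Lemma 2.1 they define an admissible segment $S_t$, which has a one at $p$ exactly when $g_p\le t<f_p$. This happens for $f_p-g_p=i_p$ of the values $t=0,\dots,T-1$. Thus $I=S_0+\dots+S_{T-1}$. □

Inequality (4) also holds for non-negative real coefficients, so dropping integrality does not lower the optimum.

We illustrate the proof on the example of [4], where $c=2$:

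$$
I=\begin{pmatrix}0&0&3&4\\2&1&2&2\end{pmatrix},\qquad
g=\begin{pmatrix}0&0&0&1\\0&1&1&1\end{pmatrix},\qquad
f=\begin{pmatrix}0&0&3&5\\2&2&3&3\end{pmatrix}.
$$

Opening each bixel $p$ at time $g_p$ and closing it at time $f_p$ gives

$$
I=\begin{pmatrix}0&0&1&0\\1&0&0&0\end{pmatrix}
+\begin{pmatrix}0&0&1&1\\1&1&1&1\end{pmatrix}
+\begin{pmatrix}0&0&1&1\\0&0&1&1\end{pmatrix}
+2\begin{pmatrix}0&0&0&1\\0&0&0&0\end{pmatrix}.
$$

The path $(2,1)\to(2,2)\to(1,4)$ carries the entries $2,1,4$. Its ascent is $5$, which certifies optimality.

### 2.2 The Interleaf Motion Constraint

We now impose both (2) and (3). The motion constraint alone is the case $c=N$, in which (2) is void and $D$ has no jumps.

Let $D'$ be obtained from $D$ by adding the *vertical* arcs $(m,n)\to(m\pm1,n)$. The word "ideal" still refers to $D$. In terms of $X$ and $Y$, constraint (3) reads

$$
q\in X\ \Longrightarrow\ p\in Y\qquad\text{for every vertical arc }p\to q. \tag{6}
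$$

Given a non-negative matrix $A$, give an arc $p\to q$ the weight $(a_q-a_p)^+$ if it belongs to $D$, and the weight $-a_p$ if it is vertical. For a walk $P$ in $D'$, let $w_P(A)$ be the entry of $A$ at its first bixel plus the weights of its arcs. This extends the earlier definition. Every cycle consists of vertical arcs and so has non-positive weight. Hence the maximum of $w_P(I)$ over the walks ending at a given bixel exists and is attained by a path.

For $c=N$, the next result is a form of Kalinowski's theorem [6].

**Theorem 2.3.** *The minimum beam-on time under the interleaf distance and interleaf motion constraints equals the maximum of $w_P(I)$ over the walks $P$ in $D'$.*

*Proof.* Let $S$ satisfy both constraints, and let $x$ and $y$ be the indicator matrices of $X$ and $Y$, so that $S=y-x$. With respect to $S$, every arc $p\to q$ has weight at most $x_p-x_q$. For an arc of $D$, this follows from $x_p\ge x_q$ and $y_p\ge y_q$. For a vertical arc, (6) gives $-s_p=x_p-y_p\le x_p-x_q$. Summing along a walk $P$ from $u$ to $v$, we obtain

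$$
w_P(S)\le s_u+x_u-x_v=y_u-x_v\le1.
$$

The function $w_P$ is still subadditive and positively homogeneous, so (4) gives the lower bound.

For the upper bound, define $T$, $f$, $g$ and $S_t$ as in Theorem 2.2, using walks in $D'$. As before, the segments $S_0,\dots,S_{T-1}$ satisfy (2) and sum to $I$. A vertical arc $p\to q$ also gives $f_q\ge f_p-i_p=g_p$. Thus $q\in X_t$ implies $p\in Y_t$, which is (6). □

## 3 Fast Algorithms

As in [4], running times count arithmetic operations and comparisons. All entries of $f$ and $g$ are integers between $0$ and $N\max_p i_p$, so they have polynomial size.

### 3.1 The Interleaf Distance Constraint

A best path to $q$ is either $q$ alone or the extension of a best path to a predecessor of $q$. So $f_q$ is the largest of $i_q$ and the right-hand sides of (5). Let $F_n$ and $G_n$ be the largest entries in column $n$ of $f$ and $g$, and regard all columns $n\le0$ as zero. Since $g\ge0$, we get

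$$
f_{mn}=\max\{\,f_{m,n-1},\ \ F_{n-c},\ \ g_{m,n-1}+i_{mn},\ \ G_{n-c}+i_{mn}\,\}. \tag{7}
$$

This yields $f$, $g$ and $T=\max_nF_n$ in time $O(M)$ per column. Algorithm 1 then lists the segments $S_t$, grouping equal ones.

**Algorithm 1** Reading off the decomposition.

**Input:** The matrices $f$ and $g$, and the number $T$.
**Output:** An optimal decomposition of $I$.

```
t ← 0
for all m do
  ℓ_m ← 1;  r_m ← 1;  f[m,N+1] ← T;  g[m,N+1] ← T
end for
while t < T do
  for all m do
    while f[m,ℓ_m] ≤ t do ℓ_m ← ℓ_m + 1
    while g[m,r_m] ≤ t do r_m ← r_m + 1
  end for
  t' ← min{ f[m,ℓ_m], g[m,r_m] : m = 1,...,M }
  output the segment ([ℓ_m,r_m))_m with coefficient t' − t
  t ← t'
end while
```

**Theorem 3.1** (Engelbeen and Fiorini [4])**.** *BOT under the interleaf distance constraint can be solved in time $O(MN+KM)$, where $K\le2MN$ is the number of segments output. In particular, it can be solved in polynomial time.*

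*Proof.* Compute $f$, $g$ and $T$ by (7) in time $O(MN)$, and run Algorithm 1. The rows of $f$ and $g$ are non-decreasing. Hence, at each output, $\ell_m$ and $r_m$ are the leaf positions of $S_t$, and $t'$ is the smallest entry of $f$ or $g$ that exceeds $t$. It follows that $S_t=\dots=S_{t'-1}$, so the output is the optimal decomposition from Theorem 2.2.

The number $K$ of iterations of the outer loop is the number of distinct positive entries of $f$ and $g$, which is at most $2MN$. The leaf positions are incremented at most $2MN$ times in total, and the remaining work is $O(M)$ per iteration. □

Recurrence (7) is equivalent to the update rule for the potential $\pi$ in Algorithm 2 of [4], through the substitution $f_{mn}=\sum_{j\le n}(i_{mj}-i_{m,j-1})^+-\pi_{mn}$, where $i_{m0}:=0$. The two approaches thus lead to the same leaf motion, and differ in how it is derived and proved optimal.

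### 3.2 The Interleaf Motion Constraint

For the matrices $f$ and $g$ of Theorem 2.3, we again proceed column by column. The vertical arcs are handled by one pass in each direction, a device familiar from distance transforms [12]. Once the earlier columns are complete, we treat column $n$ as follows.

1. Initialize $f_{mn}$ by (7), for all $m$.
2. For $m=2,\dots,M$, set $f_{mn}\leftarrow\max\{f_{mn},\ f_{m-1,n}-i_{m-1,n}\}$.
3. For $m=M-1,\dots,1$, set $f_{mn}\leftarrow\max\{f_{mn},\ f_{m+1,n}-i_{m+1,n}\}$.
4. Set $g_{mn}\leftarrow f_{mn}-i_{mn}$ for all $m$, and compute $F_n$ and $G_n$.

**Theorem 3.2.** *BOT under the interleaf motion constraint, with or without the interleaf distance constraint, can be solved in time $O(MN+KM)$, where $K\le2MN$ is the number of segments output.*

*Proof.* Assume that the columns before $n$ are correct. The initialization gives the maximum of $w_P(I)$ over the walks that end at $(m,n)$ and use no vertical arc in column $n$. Every value stored later is again $w_P(I)$ for some walk $P$ ending at the bixel concerned, so no value is too large.

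Conversely, the true maximum at $(m,n)$ is attained by a path. From its first bixel in column $n$, this path runs straight down or straight up to $(m,n)$. One of the two passes examines these vertical arcs in the order of the path, and stored values never decrease. So no final value is too small.

Thus $f$, $g$ and $T$ are found in time $O(MN)$. The analysis of Algorithm 1 is unchanged, and its output is optimal by Theorem 2.3. □

## References

[1] D. Baatar, H.W. Hamacher, M. Ehrgott, and G.J. Woeginger, Decomposition of integer matrices and multileaf collimator sequencing, Discrete Appl Math 152 (2005), 6–34.

[2] T.R. Bortfeld, D.L. Kahler, T.J. Waldron, and A.L. Boyer, X-ray field compensation with multileaf collimators, Int J Radiat Oncol Biol Phys 28 (1994), 723–730.

[3] K. Engel, A new algorithm for optimal multileaf collimator field segmentation, Discrete Appl Math 152 (2005), 35–51.

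[4] C. Engelbeen and S. Fiorini, Constrained decompositions of integer matrices and their applications to intensity modulated radiation therapy, Networks 55 (2010), 138–148. Numbering refers to the version of November 10, 2008.

[5] H. Gröflin, Path-closed sets, Combinatorica 4 (1984), 281–290.

[6] T. Kalinowski, A duality based algorithm for multileaf collimator field segmentation with interleaf collision constraint, Discrete Appl Math 152 (2005), 52–88.

[7] T. Kalinowski, "Multileaf collimator shape matrix decomposition," Optimization in Medicine and Biology, Auerbach Publishers, 2008, pp. 249–282.

[8] T. Kalinowski, Reducing the tongue-and-groove underdosage in MLC shape matrix decomposition, Algorithmic Oper Res 3 (2008), 165–174.

[9] S. Kamath, S. Sahni, J. Li, J. Palta, and S. Ranka, Leaf sequencing algorithms for segmented multileaf collimation, Phys Med Biol 48 (2003), 307–324.

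[10] L. Mirsky, A dual of Dilworth's decomposition theorem, Amer Math Monthly 78 (1971), 876–877.

[11] M. Queyranne and L.A. Wolsey, Modeling poset convex subsets, CORE Discussion Paper 2015/49, Université catholique de Louvain, 2015.

[12] A. Rosenfeld and J.L. Pfaltz, Sequential operations in digital picture processing, J ACM 13 (1966), 471–494.
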